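# Memory, passes and sample reuse in the spherical-radial decomposition

Claude

*Autonomous unpublished manuscript*

*2020 Mathematics Subject Classification.* 90C15, 65C05, 65Y20, 68Q17.

*Key words and phrases.* Chance constraints, sample reuse, bounded memory, multi-pass lower bounds.

**Abstract.** A solver for chance constraints can reuse samples by storing them or by reading them again. We compare the two options for integrands of Hölder smoothness $s$ on a sphere of fixed dimension $d$. A method reads $n$ independent uniform samples $P$ times in a fixed order and keeps $M$ bits, where $M\ge C\log n$ and $PM\le n$. For exact evaluations and $s<d/2$, we prove that the minimax error over all such methods has order $n^{-1/2}(PM)^{-s/d}$. For $s=d/2$ this holds up to logarithms. The same rates hold for strongly convex penalized chance-constrained problems with Hölder integrands and a fixed number of design variables. For $s>d/2$ we determine the integration error up to logarithms when the evaluation noise exceeds an explicit, polynomially small level. Below that level the exact order remains open.

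## 1 Introduction

Our starting point is the chance-constrained program

$$\min_{x\in\mathcal X}\ g_0(x)\quad\text{s.t.}\quad \varphi(x):=\mathbb P\big(g(x,\zeta)\le0\big)\ge p,\tag{P}$$

with a standard Gaussian vector $\zeta\in\mathbb R^{d+1}$. The *Spherical-Radial Decomposition* (SRD) writes $\varphi$, and under suitable conditions $\nabla\varphi$, as an integral over the sphere $\mathbb S^d$ [16].

Bernhard et al. [6] combine SRD with the *Continuous Stochastic Gradient* (CSG) method [11, 14], which stores old samples and recombines them. In their gas network experiment this becomes too expensive, and they cap the number of stored samples. The usual alternative to storage is to fix a sample and let a solver read it again in every iteration. This raises two questions. How much accuracy does a cap on the memory cost? How much can repeated reading recover?

With unlimited memory, the optimal error for smoothness $s$ is $n^{-1/2-s/d}$ [1]. For $s\le1$ it is attained from independent samples by nearest-neighbor control variates [13]; see [7] for noisy evaluations. Geiersbach, Pflug and Uihlein [10] recently obtained the optimal rate $n^{-1/2-1/d}$ for strongly convex problems with Lipschitz stochastic gradients, using a corrected form of CSG. These results place no limit on storage.

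Inference with bounded memory is surveyed in [5]. The closest results are the time-space bounds of Raz and Zhan [15] and Dinur [9] for Boolean functions whose input bits arrive at random. Multi-pass bounds for other statistical problems appear in [8]. None of these concerns the integration of smooth functions.

We show that, for independent directions read in a fixed order and $s\le d/2$, only the product of memory and passes matters. For example, with exact evaluations of a Lipschitz integrand, $d\ge3$, $M\ge C\log n$ and $PM\le n$, the optimal error has order

$$n^{-1/2}(PM)^{-1/d}.$$

The main result is the lower bound. It holds for all nonlinear and randomized methods and loses nothing in $P$, even when $P$ is a power of $n$. For $s>d/2$ we find a different law involving the evaluation noise, and prove it sharp above explicit noise levels.

The lower bound uses an integrand that is random at every scale. Shifting the sampled values is then equivalent to changing the sampling density, and each scale gives a different such change. A method of small memory can hardly tell these changes apart. We prove this with a two-party inequality that is insensitive to the number of rounds.

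## 2 Basic components

### 2.1 Spherical-radial decomposition

Let $\mu$ be the uniform distribution on $\mathbb S^d$ and $\Phi$ the distribution function of $\|\zeta\|$. Then

$$\varphi(x)=\int\phi(x,v)\,\mu(\mathrm dv),\qquad \phi(x,v):=\int_0^\infty \mathbf 1\{g(x,rv)\le0\}\,\Phi(\mathrm dr).$$

Our model problem is therefore to compute $\int f\,\mathrm d\mu$ for $f$ in the Hölder ball $\mathcal H^s$, $s>0$. To define it, extend $f$ constantly along rays to $\{1/2\le\|z\|\le2\}$. We require that all derivatives of order less than $s$ be bounded by 1, and that those of order $\lceil s\rceil-1$ be Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant 1.

Radial projection identifies $\mathbb S^d$ with the $2d+2$ faces of a cube. We regard each face as $[0,1]^d$. On it, $\mu$ has a smooth density bounded above and below.

### 2.2 Methods with bounded memory

The data are independent, identically distributed pairs $(v_k,y_k)$, $k\le n$, with

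$$v_k\sim\mu,\qquad \mathbb E[y_k\mid v_k]=f(v_k),\qquad |y_k-f(v_k)|\le\delta.$$

Exact evaluation is the case $\delta=0$.

**Definition 2.1.** A *$(P,M)$-method* reads this list $P$ times in the same order. Its state takes at most $2^M$ values. Each new state is an arbitrary measurable function of the old state, the current pair, the step number and an independent random seed. The output is a function of the final state and the seed.

Let $e(n,P,M,\delta)$ be the infimum, over these methods, of the largest root mean square error for $f\in\mathcal H^s$ and noise as above. We write

$$\alpha:=s/d,\qquad B:=PM.$$

Constants in $\lesssim$ and $\asymp$ depend on $s$, $d$ and fixed problem data. The symbol $\lesssim_{\log}$ also allows a fixed power of $\log n$.

### 2.3 Combination of memory and passes

**Theorem 2.1.** *There is $C_0=C_0(s,d)$ such that the following holds for $n\ge2$, $\delta\in[0,1]$, $M\ge C_0\log n$ and $B\le n$.*

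1. *If $s<d/2$, then*
$$e(n,P,M,\delta)\asymp n^{-1/2}\big(\delta+B^{-\alpha}\big).$$
2. *If $s=d/2$, the same holds up to powers of $\log n$.*
3. *If $s>d/2$, then*
$$e(n,P,M,\delta)\gtrsim_{\log}\frac{\delta}{\sqrt n}+\frac{\max\{\delta,n^{-\alpha}\}^{1-1/(2\alpha)}}{\sqrt{nB}}.$$
*This bound is attained up to powers of $\log n$ if $\delta\ge(nB)^{-\alpha/2}$. For $s=d=1$ it is attained in the larger range $\delta\ge n^{-4/5}B^{-1/5}$.*

In particular, for every $s$ and $d$, the unrestricted rate $n^{-1/2-\alpha}$ requires $PM\gtrsim_{\log}n$.

## 3 Methods for the model problem

This section proves the upper bounds. Stored real numbers are rounded to precision $n^{-C}$ and outputs are clipped to $[-1,1]$. For large $C$, rounding and failure events of probability $n^{-C}$ are then negligible.

Polynomials have degree less than $s$. They satisfy $\|\nabla\pi\|_\infty\lesssim\|\pi\|_\infty$ on the unit cube. Hence every cube $Q$ can be divided into a fixed number of equal *boxes* such that

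$$\sup_Q|\pi|\le2\max_a|\pi(z_a)|\tag{1}$$

whenever the points $z_a$ meet every box.

### 3.1 Low smoothness

**Proposition 3.1.** *Let $J\ge0$ satisfy $2^{-Js}\ge\delta$ and $2^{Jd}\le\max\{1,cB\}$, with $c$ small. There is a $(P,M)$-method with mean square error*

$$\lesssim n^{-1}2^{-2Js}+n^{-2}\sum_{j<J}2^{j(d-2s)}.\tag{2}$$

*Proof.* We first ignore the memory bound. Subdivide the faces dyadically down to level $J$. When a cube $Q$ of level $j$ is activated, it inherits a polynomial within $A2^{-js}$ of $f$ on $Q$. The faces are active initially and inherit zero.

Consider polynomials with coefficients in $2^{-js}\mathbb Z$, in coordinates that rescale $Q$ to the unit cube. By Taylor's theorem, one of them is within $C_12^{-js}$ of $f$. The *candidates* are those within $(A+C_1)2^{-js}$ of the inherited polynomial. There are $O(1)$ of them.

If $j<J$, each sample in the active cube $Q$ marks its box and deletes the candidates that miss its value by more than $(C_1+1)2^{-js}$. The Taylor candidate survives. Once all boxes are marked, (1) shows that every survivor is within $(5C_1+4)2^{-js}$ of $f$. We then freeze $Q$ and activate its children, which inherit the first survivor. Thus $A=2^s(5C_1+4)$ works. Each cube needs $O(1)$ bits, given the records of its ancestors, and receives $O(1)$ samples in expectation while it is being trained.

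Let $f_k(v)$ be the value of the polynomial inherited by the deepest activated cube containing $v$, after $k$ samples. Use the control variate estimate

$$\frac1n\sum_{k=1}^n\Big(y_k-f_{k-1}(v_k)+\int f_{k-1}\,\mathrm d\mu\Big).\tag{3}$$

Its errors are martingale differences, so its mean square error is at most $n^{-2}\sum_k\m E(y_k-f_{k-1}(v_k))^2$. Sorting the samples by the level of their predictor gives (2).

Now divide the level-$J$ cubes, in depth-first order, into $P$ consecutive groups of almost equal size. A group and all its ancestors comprise $O(cM+J+1)$ cubes. Each pass rebuilds the records of one such family and accumulates the part of (3) belonging to its group. This computes the same estimate within $M$ bits. ∎

The largest admissible $J$ gives the upper bounds in parts 1 and 2 of Theorem 2.1.

### 3.2 High smoothness

Let $s>d/2$. A $(P,M)$-method can run about $B/\log n$ one-pass routines of $O(\log n)$ bits each and add their results. Since logarithms are free, it suffices to describe $O(B)$ such routines reading $n\log^Cn$ samples. Afterwards one decreases $n$ and $B$, and increases $\delta$, by logarithmic factors.

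**Proposition 3.2.** *The upper bound in part 3 holds for $\delta\ge(nB)^{-\alpha/2}$.*

*Proof.* Divide the faces into $K\asymp\delta^{-1/\alpha}\lesssim\sqrt{nB}$ cubes. Treat $R=\min\{B,K\}$ of them at a time, in slots of $\Delta=\lceil C(nR/K)\log n\rceil$ samples. Then $\Delta\gtrsim K\log n$.

In the first half of a slot, each routine stores one sample from each box of its cube. This succeeds with probability $1-n^{-C}$. By (1), a polynomial fitting these values within $C\delta$ is within $O(\delta)$ of $f$.

In the second half, estimate the integral of the residual by plain Monte Carlo and add the integrals of the polynomials. The variance is at most $C\delta^2/\Delta$ times the measure of the cubes treated. Summing over the slots gives

$$C\delta^2/\Delta\lesssim n^{-1}\delta^2\max\{1,K/B\}.\qquad∎$$

### 3.3 A nonlinear method for the circle

For smaller noise we reduce the sampled values modulo a small number. The remainders are averaged and the integer parts are found by a search. The random offset used below is the standard device of dithering.

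**Proposition 3.3.** *If $s=d=1$ and $n^{-4/5}B^{-1/5}\le\delta\le(nB)^{-1/2}$, then $e(n,P,M,\delta)^2\lesssim_{\log}\delta/(nB)$.*

*Proof.* Parametrize the circle by $[0,1)$. Put $K\asymp(nB/\delta)^{1/3}$ and $b=\sqrt{\delta/B}$. Adjusting constant factors, we may assume that $B\le K\le1/\delta=2^LK$ are powers of two. The hypotheses give

$$K/b\lesssim nB,\qquad K/\delta\lesssim n^2,\qquad 1/\delta\lesssim n.\tag{4}$$

Use the seed to draw a uniform *node* $x_i$ in each dyadic interval of length $1/K$. Let $I_{i,\ell}$ be the dyadic interval of length $2^{-\ell}/K$ containing $x_i$. Each routine handles one dyadic arc of length $1/B$ and has its own offset $\omega\in[0,b)$.

*The estimate.* Let $h$ be $b$-periodic with $h(y)=y-b/2$ on $[0,b)$. Let $h_\ell$ be its centered moving average of width $4^{-\ell}b$, so that $h_0=0$. Set

$$H(y)=y-h_L(y+\omega),\qquad k_\ell(y)=(h_\ell-h_{\ell-1})(y+\omega).$$

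Then $y=H(y)+\sum_{\ell=1}^Lk_\ell(y)$. For uniform $\omega$,

$$\mathbb E\,k_\ell(y)^2\lesssim4^{-\ell}b^2,\qquad \mathbb E|k_\ell(y)-k_\ell(y')|^2\lesssim4^\ell|y-y'|^2.\tag{5}$$

The second bound also holds for $H$, with $\ell=L$.

Let $Y_i$ be an independent observation at a uniform point of $I_{i,L}$. Using $n$ further samples, and on each arc its own offset, form

$$\frac1K\sum_iH(Y_i)+\sum_{\ell=1}^L\frac{2^\ell}{n}\sum_{k=1}^n\mathbf 1\Big\{v_k\in\bigcup_iI_{i,\ell}\Big\}k_\ell(y_k).\tag{6}$$

Given the offsets, this is unbiased. By (5), the variance due to the $n$ further samples is $O(b^2/n)$. Averaging over those samples leaves a mean of $K$ terms that are independent given the offsets. By (5), the $i$th term is within $C(L+1)/K$ of $f(x_i)$ in $L^2$. Thus (6) has mean square error

$$\lesssim b^2/n+(L+1)^2K^{-3}\lesssim_{\log}\delta/(nB).$$

*The search.* To compute $\sum_iH(Y_i)$, traverse depth first the dyadic subintervals of the arc that contain a node. In an interval of length $w>\delta$, wait for one sample $y$. If

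$$\operatorname{dist}(y+\omega,b\mathbb Z)>C(w+4^{-L}b),$$

then $H(Y_i)=H(y)$ for all nodes in the interval, and we move on. Otherwise we split the interval. At length $\delta$, the next sample in the interval serves as $Y_i$. With probability $1-n^{-C}$, every wait lasts $O(w^{-1}\log n)$ steps.

For a large constant $C'$, summing over dyadic $w\in[\delta,1/B]$, define

$$\Lambda_\omega(y)=\sum_w\frac{\min\{K,1/w\}}w\,\mathbf 1\big\{\operatorname{dist}(y+\omega,b\mathbb Z)\le C'(w+4^{-L}b)\big\}.$$

Put $c(\omega)=\mathbb E[\mathbf 1\{v\in\text{arc}\}\Lambda_\omega(y)]$. Consider the sum of $1/w$ over all split intervals. Those with $w\ge1/K$ contribute at most $c(\omega)$. The others are dominated by a sum of independent node terms, each at most $2/\delta$, with total mean at most $c(\omega)$. By (4) and Chernoff's bound, the search takes $O((c(\omega)+n\log n)\log n)$ steps with probability $1-n^{-C}$.

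*The offset.* For uniform $\omega$,

$$\mathbb E\,c(\omega)\lesssim B^{-1}\big(Kb^{-1}\log n+K^3\delta\big)\lesssim n\log n.$$

Before the search, test $O(\log n)$ uniform offsets, each on $n$ fresh samples. Keep the one with the smallest empirical value of $c$. Since $\Lambda_\omega\lesssim n^2$, the Markov and Chernoff bounds give $c(\omega)\lesssim n\log n$ with probability $1-n^{-C}$. The selected offset has density $O(\log n)$ relative to the uniform law, so (5) loses only a logarithm. ∎

In particular, exact evaluations of a Lipschitz function on the circle permit the error $n^{-9/10}B^{-3/5}$, up to logarithms.

## 4 Lower bounds for an arbitrary number of passes

We first show that certain sums over the data are almost uncorrelated with the output of any method. We then construct integrands to which this applies.

**Assumption 1.** *(Cell model)* Fix a constant $A$.

1. There are $K\le AT$ cells with independent hidden variables $b=(b_i)_{i\le K}$.
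2. Independently, cell $i$ carries a Poisson process of points $(t,z)$, $0<t\le T$, with intensity $\mathrm dt\otimes\nu_i$. The total mass $r_i$ of $\nu_i$ lies in $(0,A/K]$. A point is displayed as $(t,i,y_i(b_i,z))$.
3. A deterministic method traverses $(0,T]$ in each of $P$ passes and has at most $4^M$ states. In each pass, its state at the end of an interval is determined by its state at the beginning and the points displayed in the interval.

Let $F\in[0,1]$ be a function of the final state. Write $\widetilde N_i$ for the compensated process of cell $i$, that is, its counting measure minus its intensity. For an interval $I$, let $N_{i,I}$ be the number of points of cell $i$ in $I$, and set

$$E_{i,I}:=e^{r_i|I|}\,\mathbf 1\{N_{i,I}=0\}.$$

**Proposition 4.1.** *Under Assumption 1, let $u_i=u_i(b_i,z)$ satisfy $\mathbb E\exp(|u_i|^{1/2}/2)\le A$ for $z\sim\nu_i/r_i$. Put*

$$U=\sum_i\int u_i\,\mathrm d\widetilde N_i,\qquad \rho=\sqrt{TB/K}\,\log^3(2+K/B).$$

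*(a) If $\mathbb E[u_i\mid y_i(b_i,z)]=0$ for every $i$, then $|\mathbb E[FU]|\lesssim\rho$.*

*(b) If $T\le AK$ and each $u_i$ depends only on $b_i$, then*

$$\Big|\mathbb E\Big[F\Big(U-\sum_iu_i\,(1-E_{i,(0,T]})\Big)\Big]\Big|\lesssim\rho.$$

*The constants depend only on $A$.*

The proof uses two lemmas. For $q=1$ and symmetric bits, the first is an infinitesimal form of the correlation bound of Hadar, Liu, Polyanskiy and Shayevitz [12]. We need the additional factor $q$ for sparse variables. Conditioning in opposite orders and the cut-and-paste identity for Hellinger distance are standard devices in communication complexity [2, 3].

**Lemma 4.1.** *Let $X,Y$ be independent random objects that remain independent given a variable $\Pi$ with at most $2^\beta$ values. Let $X_1,\dots,X_K$ be independent centered functions of $X$, and $Y_1,\dots,Y_K$ independent centered functions of $Y$. Suppose that $|X_i|,|Y_i|\le1$ and $\mathbb E|X_i|,\mathbb E|Y_i|\le q\le1$. Then*

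$$\mathbb E\Big(\mathbb E\Big[\sum_iX_iY_i\,\Big|\,\Pi,Y\Big]\Big)^2\le40\,q\beta.$$

*Proof.* Set $x_i=\mathbb E[X_i\mid\Pi,X_{<i}]$ and $y_i=\mathbb E[Y_i\mid\Pi,Y_{>i}]$, and define

$$V=\sum_iX_iY_i,\qquad D=\sum_i(X_i-x_i)(Y_i-y_i).$$

The summands of $D$ are orthogonal, and $\mathbb E[D\mid\Pi,Y]=0$. Given $\Pi$, the mean of $X_j(X_i-x_i)$ vanishes for $j<i$, and that of $Y_j(Y_i-y_i)$ vanishes for $j>i$. Therefore $\mathbb E[VD]=\mathbb ED^2$.

Given $\mathcal G_i=\sigma(\Pi,X_{<i},Y_{>i})$, the variables $X_i,Y_i$ are independent with means $x_i,y_i$. The quantity to be bounded is thus at most

$$\mathbb E(V-D)^2=\mathbb EV^2-\mathbb ED^2\le\sum_i\mathbb E\big[x_i^2Y_i^2+y_i^2X_i^2\big].\tag{7}$$

Let $\iota_i=I(X_i;\mathcal G_i)+I(Y_i;\mathcal G_i)$, where $I$ denotes mutual information. The chain rule gives $\sum_i\iota_i\le2\beta\ln2$. Pinsker's inequality gives $\mathbb Ex_i^2\le2\iota_i$.

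Fix $i$. Choose a function $\bar X$ of $X_i$ with $|X_i|\le\bar X\le1$ and mean $q$, and put $G=\mathbb E[\bar X\mid\mathcal G_i]/q$. Define $H$ from $Y_i$ in the same way. Then

$$\mathbb EG=\mathbb EH=\mathbb E[GH]=1.$$

Relative entropy dominates squared Hellinger distance. Applying data processing to Bernoulli variables with success probabilities $\bar X$ and $\bar Y$, we obtain

$$\mathbb E(\sqrt G-1)^2+\mathbb E(\sqrt H-1)^2\le\iota_i/q.$$

It follows that $\mathbb P(H>4)\le\iota_i/q$ and

$$\mathbb E(\sqrt{GH}-1)^2=\mathbb E(\sqrt G-\sqrt H)^2\le2\iota_i/q.$$

Since $GH\le2(\sqrt{GH}-1)^2+2$, we get $\mathbb E[GH;\,H>4]\le6\iota_i/q$. Finally, $x_i^2\le|x_i|\le qG$, so

$$\mathbb E[x_i^2Y_i^2]\le q\,\mathbb E[x_i^2H]\le4q\,\mathbb Ex_i^2+q^2\,\mathbb E[GH;\,H>4]\le14q\iota_i.$$

The other term in (7) is symmetric, and $56\ln2<40$. ∎

**Lemma 4.2.** *Under Assumption 1, partition $(0,T]$ into intervals. Let $\Pi$ list the states at their endpoints in all passes. Let $V_I\in L^2$ depend on $b$ and the points in $I$, with $\mathbb E[V_I\mid b]=0$. Then*

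$$\Big|\mathbb E\Big[F\sum_IV_I\Big]\Big|^2\le\sum_I\mathbb E\big(\mathbb E[V_I\mid\Pi,b]\big)^2.$$

*Proof.* Fix $b$ and reveal the states in the order in which they are computed. Each is a function of its predecessor and the points of one interval. The intervals therefore remain independent, and each step changes the conditional law of only one of them. Hence the conditional expectations of the $V_I$ are martingales that start at zero and never move at the same step. Their final values are orthogonal. Since $F$ is a function of $\Pi$, the Cauchy–Schwarz inequality gives the claim. ∎

*Proof of Proposition 4.1.*

*Truncation.* Let $R=C\log^2(2+K/B)$, with $C$ so large that $\mathbb E[u_i^2;|u_i|>R]\lesssim B/K$. Replace $u_i$ by $u_i\mathbf 1\{|u_i|\le R\}$. In (a), also subtract its conditional mean given $y_i$. Given $b$, the errors of different cells are independent and centered, and their sum has second moment $O(TB/K)$. It therefore suffices to treat $|u_i|\le1$, with one logarithm in place of three.

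*Subdivision of time.* Write $\lambda_i=r_i|I|$ and $\bar u_i=r_i^{-1}\int u_i\,\mathrm d\nu_i$. For (a), define

$$R_{i,I}=e^{\lambda_i}\big(u_i(b_i,z_i)\mathbf 1\{N_{i,I}=1\}-\lambda_i\bar u_i\mathbf 1\{N_{i,I}=0\}\big),\qquad V_I=\sum_iR_{i,I},$$

where $z_i$ is the mark of the single point. Start from $\lceil T/K\rceil$ equal intervals. For (b), define $V_I=\sum_iu_i(1-E_{i,I})$ and start from $(0,T]$.

Bisect repeatedly. In both cases $\sum_IV_I\to U$ almost surely. If $I$ has halves $I'$ and $I''$, then, suppressing $i$,

$$\begin{aligned}
(E_I-1)-(E_{I'}-1)-(E_{I''}-1)&=(E_{I'}-1)(E_{I''}-1),\\
R_I-R_{I'}-R_{I''}&=R_{I'}(E_{I''}-1)+(E_{I'}-1)R_{I''}.
\end{aligned}$$

Let $|I|=\ell$. Given $b$, the factors on the right are bounded, centered and independent across cells. Their absolute means are $O(\ell/K)$. So $\Delta_I=V_I-V_{I'}-V_{I''}$ has second moment $O(\ell^2/K)$.

Now condition also on all points outside $I$. The states leaving $I'$ and $I''$ comprise at most $4B$ bits. They determine the states at all other endpoints, and the two halves remain independent given them. Lemma 4.1 yields

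$$\mathbb E\big(\mathbb E[\Delta_I\mid\Pi,b]\big)^2\lesssim B\ell/K.$$

By Lemma 4.2, bisecting all intervals of length $\ell$ changes $\mathbb E[F\sum_IV_I]$ by

$$O\Big(\sqrt{T\min\{\ell,B\}/K}\Big).$$

The second moment bound also shows that the convergence to $U$ holds in $L^2$. Summing over the dyadic lengths $\ell\lesssim K$ gives $O(\sqrt{TB/K}\log(2+K/B))$. This proves (b).

*The initial intervals in (a).* By Lemma 4.2, it remains to show that

$$\mathbb E\big(\mathbb E[V_I\mid\Pi,b]\big)^2\lesssim B\tag{8}$$

for each initial interval $I$.

Let $\mathcal A=\{i:N_{i,I}\le1\}$. In each empty cell, draw an independent dummy point from the normalized intensity on $I$. Every $i\in\mathcal A$ now has one real or dummy point $(t_i,z_i)$. Let $W$ consist of $\mathcal A$, the displays of these points, and the displays of all points in $I$ from the other cells. It does not record which points are dummies. Put

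$$X=(N_{i,I})_{i\in\mathcal A},\qquad Y=\big(b,\ (z_i)_{i\in\mathcal A},\ \text{all points outside }I\big).$$

Given $W$, the objects $X$ and $Y$ are independent. The $N_{i,I}$ are independent Bernoulli variables with means $\pi_i=\lambda_i/(1+\lambda_i)$. The $u_i(b_i,z_i)$ are independent and, by hypothesis, centered. Define

$$V^*=\sum_{i\in\mathcal A}(N_{i,I}-\pi_i)\,e^{\lambda_i}(1+\lambda_i)\,u_i(b_i,z_i).$$

Averaging $V^*$ over the dummy points gives $V_I$.

Given $W$, each state leaving $I$ is a function of the entering state and $X$. The next entering state is a function of the leaving state and $Y$. Thus $X$ and $Y$ remain independent given these at most $4B$ bits. Together with $Y$, these bits determine $(\Pi,b)$. Lemma 4.1 with $q=1$ and Jensen's inequality now give (8). ∎

### 4.1 Construction of hard integrands

The following argument bounds the derivative of an acceptance probability, in the manner of Fisher information bounds under communication constraints [4].

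**Proposition 4.2.** *Let $M\ge\log_2(n+1)$, $B\le n$ and $\Gamma\ge3$. There are $c>0$ and $J_0\ge1$, depending only on $s,d,\Gamma$, with the following property. Let $J\ge1$ and $N=B2^{Jd}$, and suppose that one of the following holds:*

*(A) $J$ is the least integer $J\ge J_0$ with $N\ge n$;*

*(B) $N\le2^dn$ and $N^{-\alpha}\le\delta$.*

*Put $\kappa=2(d+s)+5$ and*

$$\varepsilon=c\,n^{-1/2}B^{-\alpha}\Big(\sum_{j=0}^J(j+2)^\kappa2^{j(s-d/2)}\Big)^{-1}.\tag{9}$$

*Then no $(P,M)$-method distinguishes $|\int f\,\mathrm d\mu|\le\varepsilon$ from $\int f\,\mathrm d\mu\ge\Gamma\varepsilon$ with probability at least $2/3$ on all admissible instances. In case (A), exact evaluations suffice.*

*Proof.*

*The integrands.* Work in one face. Level 0 consists of the grid cubes of side $h_0=1/\lceil B^{1/d}\rceil$. Set $\eta_j=(j+2)^{-2}$. Each level-$j$ cube has a concentric core of side $(1-\eta_j)h_j$, which we divide into $2^d$ cubes of level $j+1$. Since $\prod_j(1-\eta_j)=1/2$, we have $h_j\asymp2^{-j}h_0$. There are $K_j\asymp B2^{jd}$ cubes at level $j$, each of measure $\asymp1/K_j$.

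For a cube $Q$ of level $j<J$, choose a smooth function $\psi_Q$ that is supported inside $Q$, equals 1 on the core, and has $\int\psi_Q\,\mathrm d\mu=0$. To obtain it, take a cutoff function and subtract a multiple of a bump supported outside the core. Its derivatives of order $k$ are $O(\eta_j^{-d}(\eta_jh_j)^{-k})$.

At level $J$, let $\psi_Q$ be a rescaled fixed bump with values in $[0,1]$. Let $\chi$ be the sum of these last bumps. Then $\gamma:=\int\chi\,\mathrm d\mu\asymp1$.

Take independent $\xi_Q$ with density proportional to $\exp(-1/(1-t^2))$ on $(-1,1)$. Their score $\sigma(t)=2t/(1-t^2)^2$ satisfies

$$\mathbb E[\sigma(\xi)G(\xi)]=\mathbb E\,G'(\xi),\qquad \mathbb E\exp(|\sigma(\xi)|^{1/2}/2)<\infty\tag{10}$$

for smooth $G$. Put $a_j=c_0\eta_j^{d+s+1}h_j^s$. For $\tau\in[0,1]$, the observed value is

$$y=a_J\tau\chi(v)+\sum_{j=0}^Ja_j\sum_{Q\text{ of level }j}\xi_Q\psi_Q(v).\tag{11}$$

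Level $j$ has Hölder norm $O(c_0\eta_j)$, so (11) lies in $\mathcal H^s$ for small $c_0$.

In case (A), we set $f(v)=y$. In case (B), we redraw the level-$J$ coefficient independently for every sample and regard it as noise. This is admissible because $a_J\le N^{-\alpha}\le\delta$. In both cases,

$$\mathbb E\Big(\int f\,\mathrm d\mu-a_J\gamma\tau\Big)^2\lesssim a_J^2/N,\tag{12}$$

and in case (B) the left side is zero.

*Poisson sampling.* Fix the seed. All bounds below are uniform in it. Let samples arrive at rate 1 during $(0,T]$, where $T=100\max\{n,N\}\asymp n$. Run the method on the first $n$ of them. Adding a counter gives at most $4^M$ states. Fewer than $n$ samples arrive with probability less than $0.01$. Let $F$ indicate the answer "large", and put $\mathsf p(\tau)=\mathbb EF$.

A point has mark $z=v$ in case (A). In case (B), its mark also contains the redrawn coefficient. If $v$ lies in a level-$J$ cube, let $\xi_j(z)$ be the level-$j$ coefficient that enters its value, and define

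$$w_j(z)=\frac{\chi(v)\,\sigma(\xi_j(z))}{a_j}\quad(j<J),\qquad w_J(z)=\frac{\sigma(\xi_J(z))}{a_J}.$$

Set $w_j=0$ elsewhere. Let $U_j$ be the integral of $w_j$ against the compensated point process.

*Comparison of adjacent levels.* On a level-$J$ cube, the bumps of all its ancestors equal 1. Integrating only over $\xi_j(z)$ and using (10), we find

$$\mathbb E[w_jG(y)]=\chi(v)\,\mathbb E\,G'(y)\qquad(0\le j\le J).$$

Hence $u=a_j(w_j-w_{j-1})$ is centered given $(v,y)$ and the coefficients at levels other than $j-1$ and $j$. Also $|u|\le|\sigma(\xi_j)|+|\sigma(\xi_{j-1})|$.

Take the cubes of level $j-1$ as cells. Condition on the points outside them and on the persistent coefficients at the other levels. Let $b_i$ consist of the remaining persistent coefficients in cell $i$. Assumption 1 holds, and Proposition 4.1(a) gives

$$|\mathbb E[F(U_j-U_{j-1})]|\lesssim\sqrt T\,(j+1)^3\,2^{-jd/2}/a_j.\tag{13}$$

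Moreover, $|\mathbb E[FU_0]|\le\|U_0\|_2\lesssim\sqrt T/a_0$.

*The finest level.* In case (B), differentiating the densities of the redrawn variables $\xi+\tau$ gives

$$\mathsf p'(\tau)=a_J\,\mathbb E[FU_J].$$

In case (A), the same calculation gives $\mathsf p'(\tau)=\mathbb E[F\sum_Q\sigma(\xi_Q)]$, summed over level $J$. If $Q$ contains no sample, then $F$ does not depend on $\xi_Q$. Since $\mathbb E\sigma(\xi)=0$,

$$\mathsf p'(\tau)=\mathbb E\Big[F\sum_Q\sigma(\xi_Q)\,(1-E_{Q,(0,T]})\Big].$$

Here $K_J\asymp T$. Proposition 4.1(b), with the level-$J$ cubes as cells, shows that this differs from $a_J\mathbb E[FU_J]$ by $O(\sqrt T(J+1)^32^{-Jd/2})$.

Summing (13), we obtain in both cases

$$|\mathsf p'(\tau)|\le\Lambda:=C\sqrt T\sum_{j=0}^J(j+1)^3\,2^{-jd/2}\,\frac{a_J}{a_j},\qquad\Lambda\ge1.$$

*Conclusion.* Average over the seed and set $\tau_1=1/(10\Lambda)$. Then $\mathsf p(\tau_1)-\mathsf p(0)\le0.1$.

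Put $\varepsilon_1=a_J\gamma\tau_1/(\Gamma+1)$. Since $a_j^{-1}\asymp(j+2)^{2(d+s+1)}2^{js}B^\alpha$, the number $\varepsilon_1$ has the order of (9). Decreasing $\tau_1$ by a bounded factor, we may take $\varepsilon_1=\varepsilon$.

In case (A), the inequality $a_J/a_j\le2^{-(J-j)s}$ shows that $\Lambda/\sqrt N\to0$ as $J\to\infty$. In this case $\Lambda/\sqrt N$ is, up to a constant depending only on $s$ and $d$, a function of $J$. If $J=J_0$, we may first increase $n$ to $N$; this only helps the method. To retain the original $\varepsilon$, we then multiply all integrands by a factor at most 1. Otherwise $n\le N\le2^dn$ already. So the bounded factor above can be chosen independently of $J_0$.

For large $J_0$, (12) and Chebyshev's inequality now give

$$\Big|\int f\,\mathrm d\mu-a_J\gamma\tau\Big|\le\varepsilon$$

with probability at least $0.99$. In case (B) this always holds. A successful method would therefore have $\mathsf p(0)\le1/3+0.02$ and $\mathsf p(\tau_1)\ge2/3-0.02$, a contradiction. ∎

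### 4.2 Proof of the lower bounds in Theorem 2.1

An estimator with root mean square error at most $\varepsilon/\sqrt3$ solves the testing problem for $\Gamma=3$ by comparison with $2\varepsilon$. Hence $e\gtrsim\varepsilon$.

Apply case (A). The sum in (9) is bounded for $s<d/2$ and polylogarithmic for $s=d/2$. For $s>d/2$ it is $\lesssim_{\log}(N/B)^{\alpha-1/2}$, so

$$e\gtrsim_{\log}N^{1/2-\alpha}/\sqrt{nB}\tag{14}$$

with $N\asymp n$.

If $n^{-\alpha}<\delta\le B^{-\alpha}$, apply case (B) with the least $J\ge1$ such that $N^{-\alpha}\le\delta$. This gives (14) with $N\asymp\delta^{-1/\alpha}$. If $\delta>B^{-\alpha}$, the term $\delta/\sqrt n$ dominates the claimed bound.

For that term, take $f\equiv\delta\tau$ and $y_k=\delta(\tau+\xi_k)$. By (10), the acceptance probability of any test has derivative $O(\sqrt n)$ in $\tau$. Comparing $\tau=0$ with $\tau=c/\sqrt n$ gives $e\gtrsim\delta/\sqrt n$. ∎

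## 5 Applications to chance-constrained problems

A method now reads a list of independent directions $v_k$. At each step it may evaluate $\phi(x,v_k)$ and $\nabla_x\phi(x,v_k)$ exactly, at a design $x$ of its choice. We continue to assume $M\ge C_0\log n$ and $PM\le n$. The constant $C_0$ may now depend on the problem data.

### 5.1 The penalized problem

The CSG-SRD method of [6] minimizes

$$G_\lambda(x)=g_0(x)+\tfrac\lambda2\max\{0,p-\varphi(x)\}^2.$$

**Assumption 2.** The set $\mathcal X\subset\mathbb R^D$ is compact and convex, and $g_0,\lambda,p$ are known. For every $x$, the functions $\phi(x,\cdot)$ and $\partial_{x_i}\phi(x,\cdot)$ belong to $\mathcal H^s$. The function $G_\lambda$ is strongly convex with Lipschitz gradient, with known constants.

**Theorem 5.1.** *Let $s<d/2$. Under Assumption 2, some $(P,M)$-method approximates the minimizer $x^*$ with*

$$\big(\mathbb E\|\hat x-x^*\|^2\big)^{1/2}\lesssim n^{-1/2}(PM)^{-s/d}.$$

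*No method improves this order in the worst case, even for $D=1$. For $s=d/2$, both statements hold up to powers of $\log n$.*

*Proof.* A suitable projected gradient step contracts by a factor $\varrho<1$. Fix $\theta\in(\varrho,1)$ and take $L=O(\log n)$ steps, with $\varrho^L\le1/n$. Put $\kappa_t=(1-\theta)\theta^{L-t}$.

Step $t$ uses the next $\lfloor\kappa_tn\rfloor$ samples and $P_t=1+\lfloor\kappa_t(P-1)\rfloor$ passes. It starts during the pass in which step $t-1$ ends. The total number of passes is therefore $1+\sum_t(P_t-1)\le P$.

Proposition 3.1 estimates $\varphi$ and $\nabla\varphi$ at the current iterate with error $O(\kappa_t^{-1}n^{-1/2}B^{-\alpha})$. If the segment is empty, the estimate zero satisfies this bound. The gradient of the penalty is a Lipschitz function of these bounded quantities. The final error is thus

$$\lesssim\varrho^L+n^{-1/2}B^{-\alpha}\sum_t(\varrho/\theta)^{L-t}.$$

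For the lower bound, take $\mathcal X=[0,1]$, $g_0(x)=x^2/2$, $\lambda=1$, $p=1/2$ and

$$\phi(x,v)=\tfrac14\big(1+x+\tfrac12f(v)\big),\qquad f\in\mathcal H^s.$$

This is the SRD integrand of the star-shaped set with radial function $\Phi^{-1}(\phi(x,v))$. Assumption 2 holds, and every evaluation is determined by $f(v_k)$. The minimizer is

$$x^*=\tfrac1{17}\Big(1-\tfrac12\int f\,\mathrm d\mu\Big),$$

so Theorem 2.1 applies. ∎

### 5.2 A convex capacity problem

The tradeoff persists for a convex constraint treated without a penalty. Fix $p\in(0,1)$. Consider convex bodies $Z\subset\mathbb R^{d+1}$ whose radial function $r$ satisfies $2(r-1)\in\mathcal H^2$. We seek the smallest sufficient capacity factor

$$x^*=\min\{x>0:\mathbb P(\zeta\in xZ)\ge p\}.$$

**Theorem 5.2.** *For $d\ge4$, the least error in $x^*$ that a $(P,M)$-method can guarantee with probability $2/3$ is $n^{-1/2}(PM)^{-2/d}$, up to powers of $\log n$.*

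*Proof.* Here $\phi(x,v)=\Phi(xr(v))$. With $x_0=\Phi^{-1}(p)$, we have $x^*\in[x_0/2,2x_0]$, and $\varphi'\asymp1$ on this interval.

For the upper bound, perform $O(\log n)$ bisection steps on consecutive sample segments, sharing the passes as above. A fixed multiple of $\phi(x,\cdot)$ lies in $\mathcal H^2$. By Proposition 3.1 and Chebyshev's inequality, all estimates of $\varphi$ have the asserted accuracy with probability $2/3$. A wrong bisection decision can then occur only within that order of distance from $x^*$.

For the lower bound, take

$$r=\Phi^{-1}(p+cf)/x_0,\qquad f\in\mathcal H^2,$$

with $c$ small. The function $\|z\|^2/r(z/\|z\|)^2$ is $C^{1,1}$, with Hessian within $O(c)$ of twice the identity almost everywhere. Hence $Z$ is convex.

Since $\varphi(x_0)=p+c\int f\,\mathrm d\mu$, the difference $x_0-x^*$ has the same sign and order as $\int f\,\mathrm d\mu$. An estimate of $x^*$ within a small multiple of (9) would contradict Proposition 4.2(A) for a sufficiently large constant $\Gamma$. ∎

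## 6 Conclusion and outlook

For Hölder integrands with $s\le d/2$ and independent directions read in a fixed order, storing samples and reading them again are equivalent resources. With exact evaluations, the best possible gain over Monte Carlo is the factor $(PM)^{s/d}$, up to logarithms at $s=d/2$. No weighting or discarding rule for CSG can exceed it in the worst case.

The upper bounds need Hölder regularity, which the gradients of joint constraints can violate. The lower bounds do not apply to methods that choose their directions, such as stratified or quasi-Monte Carlo rules.

Two questions remain open. The first is whether reshuffling between passes changes the tradeoff. The second is the exact order for $s>d/2$ at very small noise. For exact Lipschitz evaluations on the circle, our bounds place it between $n^{-1}(PM)^{-1/2}$ and $n^{-9/10}(PM)^{-3/5}$, up to logarithms.
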